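# A Sharp Threshold for Transferring Weak Instruments in Spatial Autoregressive Models with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer learning for the spatial autoregressive (SAR) model uses spatially lagged covariates as instruments, and the theory of Zeng, Zhong and Xu (2024) takes these instruments to be strong. We determine how weak they can be. The target has $n_0$ units and an $s$-sparse vector of $q$ regression coefficients with norm at least $b$. Informative sources lie within $\ell_1$ distance $h$ and bring the sample size to $N\ge 2n_0$. We assume standard Gaussian covariates, fixed numbers of sources and weight matrices, and standard norm conditions on the weights. We also take $h\to0$, $s\log q/N\to0$, $s\to\infty$ and $s=q^{o(1)}$. The errors are Gaussian, either with slight unknown correlation, or independent with weights that separate two opposite directions of spillover. Uniformly consistent estimation of the spatial coefficients is then impossible for $b\le(1-\varepsilon)b_*$ and possible for $b\ge(1+\varepsilon)b_*$. The threshold $b_*^2$ has the order of the known transfer learning rate, and in an explicit intermediate range of $h$,
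$$b_*^2\sim\frac{2s\log q}{N}+h\sqrt{2\log q\Big(\frac1{n_0}-\frac1N\Big)}.$$
We also find the minimax rate above $b_*$, where a second sharp threshold appears. Between the two thresholds, sources can supply instruments but cannot improve on the rate that the target would reach with known regression coefficients.

## 1 Introduction

The main parameter of a SAR model is the coefficient $\lambda$ that measures how outcomes spill over between neighbors. Two-stage least squares (2SLS) estimates it from the covariates of the neighbors (Kelejian and Prucha, 1998). These instruments are only as strong as the regression coefficients $\beta$. A small region with many candidate covariates may have useful instruments and still be unable to find them.

Zeng, Zhong and Xu (2024), hereafter ZZX, study this small-sample problem for U.S. swing states and borrow data from other states. Their Theorem 2 bounds the squared error of a two-stage estimator of $(\lambda,\beta)$ by a constant multiple of
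$$r^2=\frac{sL}{N}+\Big(\frac{sL}{n_0}\wedge h\sqrt{\frac{L}{n_0}}\wedge h^2\Big),\qquad L=2\log q. \tag{1}$$
It assumes that the Gram matrix of the fitted regressors has its smallest eigenvalue bounded below (their Assumption 2(3)). Li, Cai and Li (2022) showed that (1) is the minimax rate already in linear regression. The room for improvement therefore lies in the assumptions. The eigenvalue condition is the one specific to spatial instruments, and its population version asks that $\|\beta\|_2$ stay away from zero.

Weak instruments have a large literature. Chao and Swanson (2005) and Mikusheva and Sun (2022) treat many weak instruments without sparsity, and Belloni et al. (2012) treat sparse first stages. Hayes and Levin (2024) and Wang and Jadbabaie (2025) study weak identification caused by dense networks. In transfer learning, Okajima and Obuchi (2024) give precise asymptotics for particular $\ell_1$ algorithms, and Chakraborty and Nandy (2026) give thresholds for clustering. To our knowledge, no threshold is known for instruments that must be found jointly from a target and $\ell_1$-close sources.

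This paper makes three contributions, under the Gaussian design and the regularity conditions of Section 4.

First, we prove a lower bound. Let $s=q^{o(1)}$ and $\|\beta\|_2\le(1-\varepsilon)b_*$, where $b_*\asymp r$ is explicit. Then no estimator of $\lambda$ is uniformly consistent, even if every informative source has exactly the target's $\lambda$. This holds on every admissible network if the errors may be slightly correlated. It holds with i.i.d. errors if the model has separate coefficients for two opposite directions.

Second, we show that the constant in $b_*$ is exact. Above $(1+\varepsilon)b_*$, one estimator attains the rate $1/(n_0\|\beta\|_2^2)$. It needs no knowledge of $s$, $h$ or the informative set, and it allows dependent non-Gaussian errors.

Third, in the settings of the lower bound and for $s\to\infty$, we obtain the minimax rate for all instrument strengths outside two arbitrarily narrow windows. This tells how far the eigenvalue condition can be relaxed before the rate (1) is lost.

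Besides ZZX, the closest work is Wang et al. (2026). For independent observations, they build candidate instruments from source data and combine them according to their strength on the target. We use the same principle. There are two differences. (1) They compare their estimator with given candidates, whereas we determine when any procedure can produce a useful candidate. (2) Our outcomes come from one network, so the usual independence between folds is unavailable.

Section 2 gives the model and the thresholds, Section 3 the estimator, and Section 4 the results. Section 5 concludes. All proofs are in the Supplementary Materials at the end.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\tau=\sqrt{L/n_0}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\|\cdot\|_F$ for the Frobenius norm and $\sigma_{\min}$ for the smallest singular value. The vector $x_{\mathcal S}$ is $x$ with its coordinates outside $\mathcal S$ set to zero. The relation $\asymp$ means equality up to constant factors. Positive constants $c,C$ depend only on quantities declared fixed.

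## 2 Problem and Model Settings

### 2.1 Model settings

Dataset $k=0$ is the target and $k\in[K]$ are sources. Dataset $k$ has $n_k$ units and follows
$$Y^{(k)}=\sum_{l=1}^p\lambda^{(k)}_lW_l^{(k)}Y^{(k)}+X^{(k)}\beta^{(k)}+V^{(k)},\qquad \beta^{(k)}\in\mathbb R^q. \tag{2}$$
Put $W^{(k)}(a)=\sum_la_lW^{(k)}_l$ and $S^{(k)}(\lambda)=I-W^{(k)}(\lambda)$. The spatial coefficients lie in $\Lambda=\{\lambda:\|\lambda\|_1\le\rho\}$ for a fixed $\rho\in(0,1)$.

Let $\mathcal A\subseteq[K]$ index the informative sources. Put $\mathcal A_0=\mathcal A\cup\{0\}$, $n_{\mathcal A}=\sum_{k\in\mathcal A}n_k$ and $N=n_0+n_{\mathcal A}$. The other sources may be arbitrary and need not follow (2).

Fix $M\ge1$. For $0<b\le M$, let $\Theta(b)$ contain the parameters with
$$\|\beta^{(0)}\|_0\le s,\qquad b\le\|\beta^{(0)}\|\le M,\qquad \max_{k\in\mathcal A}\big(\|\lambda^{(k)}-\lambda^{(0)}\|_1+\|\beta^{(k)}-\beta^{(0)}\|_1\big)\le h.$$
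The last condition is the similarity condition of ZZX. The larger class $\Theta^\circ(b)$ omits the term $\|\lambda^{(k)}-\lambda^{(0)}\|_1$, so its sources may have unrelated spatial coefficients.

### 2.2 Two thresholds

Define
$$b_*^2=\max\Big\{\|x\|^2:\ x,y\in\mathbb R^s,\ \|x-y\|_1\le h,\ \ n_0x_j^2+n_{\mathcal A}y_j^2\le L\ \text{ for all } j\Big\},\qquad b_{**}^2=\frac{sL}{N}+h^2. \tag{3}$$
Here $x$ stands for the target coefficients and $y$ for the source coefficients. Thus $b_*$ is the largest target signal in which no covariate stands out from the noise when all informative data are combined.

## 3 Statistical Methodology

The estimator transfers instruments. A poor source can make an instrument weak, but the construction ensures that it cannot make it invalid. We can therefore try every subset of sources and keep the strongest instrument.

Fix a small $\eta\in(0,1/12)$. Let $\Lambda_\eta\subset\Lambda$ be a finite set within $\ell_1$ distance $(1-\rho)\eta/2$ of every point of $\Lambda$.

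**Algorithm 1.**

*The splitting stage.* Hold out each unit independently with probability $\eta$. Let $J_k$ be the diagonal matrix of hold-out indicators in dataset $k$.

*The screening stage.* For every $\mathcal K\subseteq[K]$ and every choice of points $\tilde\lambda_k\in\Lambda_\eta$, $k\in\mathcal K\cup\{0\}$, do the following.

1. For $k\in\mathcal K\cup\{0\}$, compute
$$R_k=(I-J_k)S^{(k)}(\tilde\lambda_k)Y^{(k)},\qquad z_k=\frac{X^{(k)\top}R_k}{(1-\eta)n_k},\qquad \varsigma_k=\frac{\|R_k\|}{(1-\eta)\sqrt{n_k}}.$$
Put $\varsigma=1\vee\max_k\varsigma_k$, $\ell=(1+\eta)\varsigma\sqrt L$ and $\hat\tau=\ell/\sqrt{n_0}$.
2. Select $\mathcal D=\{j:\hat\sigma_j>(1+\eta)\ell\}$, where $\hat\sigma_j^2=\sum_{k\in\mathcal K\cup\{0\}}n_kz_{kj}^2$.
3. Let $\bar z=\sum_{k\in\mathcal K}n_kz_k/\sum_{k\in\mathcal K}n_k$, with $\bar z=z_0$ if $\mathcal K$ is empty. Put $v=\bar z_{\mathcal D}$.
4. For $j\in\mathcal D$, let $u_j$ be the point of $[z_{0j}-\hat\tau,\,z_{0j}+\hat\tau]$ nearest to $\bar z_j$. Put $u_j=0$ for $j\notin\mathcal D$.

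Let $\mathcal U$ collect all nonzero vectors $u$ and $v$ so obtained, scaled to unit length.

*The estimation stage.* For $f\in\mathcal U$ and dataset $k$, suppress the index $k$ on the right and put
$$Z=(W_1JXf,\dots,W_pJXf),\qquad \hat\Gamma=\frac1nZ^\top(W_1Y,\dots,W_pY),\qquad \psi_k(f)=\sigma_{\min}(\hat\Gamma).$$
Let $\hat\lambda_k(f)$ be the Euclidean projection of $\hat\Gamma^{-1}Z^\top Y/n$ onto $\Lambda$.

*Output.* Return $\hat\lambda=\hat\lambda_0(f)$ for an $f$ that maximizes $\psi_0(f)$. An undefined estimate is set to zero.

**Remark 1.** The last stage is a split-sample instrumental variable estimator (Angrist and Krueger, 1995), and Step 4 is a limited translation rule (Efron and Morris, 1971). No network edge is removed. Splitting works because $Y$ depends on $X$ only through $X\beta$. The remaining part of $X$ has independent rows and is independent of $Y$. The size of $\mathcal U$ is bounded in the sample sizes but exponential in $K$, so the algorithm mainly serves to show that the lower bound is sharp.

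## 4 Theoretical results

**Assumption 1 (Networks).** The numbers $p$ and $K$ are fixed. For $k\in\mathcal A_0$, the matrices $W_l^{(k)}$ are nonrandom, have zero diagonals and satisfy $\|W_l^{(k)}\|\le1$. For a fixed $c_0>0$ and all $a\in\mathbb R^p$, $\|W^{(k)}(a)\|_F^2\ge c_0n_k\|a\|^2$.

**Assumption 2 (Design and errors).** The entries of $X^{(k)}$, $k\in\mathcal A_0$, are i.i.d. $N(0,1)$. They are jointly independent of the errors and of the datasets outside $\mathcal A_0$. For $k\in\mathcal A_0$, $\mathbb E(\|V^{(k)}\|^2/n_k-1)_+\le2n_k^{-1/2}$.

**Assumption 3 (Asymptotics).** We have $\min_kn_k\to\infty$, $q\to\infty$, $n_{\mathcal A}\ge n_0$, $h\to0$ and $s\log q/N\to0$.

The upper bounds need nothing more about the errors. The lower bounds hold in each of two smaller models, with errors independent across datasets.

**Model G (Slightly correlated errors).** $V^{(k)}\sim N(0,\Omega_k)$, where $\Omega_k$ is unknown and $(1-\zeta)I\preceq\Omega_k\preceq I$. The fixed $\zeta\in(0,1)$ may be arbitrarily small.

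**Model I (Independent errors, two directions).** $V^{(k)}\sim N(0,I)$. For some $e$ with $\|e\|_1=1$, the matrix $W^{(k)}(e)$ is antisymmetric for every $k\in\mathcal A_0$.

**Remark 2.** Model G allows any network satisfying Assumption 1, including $p=1$. Model I holds whenever $W_2=W_1^\top$, with $e=(1/2,-1/2,0,\dots,0)^\top$. Separate east and west neighbors on a grid are an example. That example satisfies the network, design and error conditions of ZZX, namely their Assumptions 1, 2(1)–(2) and 5(i)–(ii).

Some restriction of this kind is needed. With i.i.d. errors and one symmetric weight matrix, the covariance of $Y$ can identify $\lambda$ (Lee, 2004), and we claim no lower threshold there.

We call $\varphi$ the *minimax rate* over a class if two things hold. Some estimator has $\|\hat\lambda-\lambda^{(0)}\|^2=O_{\mathbb P}(\varphi)$ uniformly over the class. For some $c>0$, every estimator has $\sup\mathbb P(\|\hat\lambda-\lambda^{(0)}\|^2\ge c\varphi)\ge c$ eventually. Suprema include the unknown error laws. Below, $\varepsilon\in(0,1)$ is fixed.

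### 4.1 The consistency threshold

**Proposition 1 (Value of the threshold).** Suppose $n_{\mathcal A}\ge n_0$.

(i) We have $r^2/3\le b_*^2\le2r^2$. If $h\ge s\tau$, then $b_*^2=s\tau^2$.

(ii) If $h\le s\tau(n_{\mathcal A}-n_0)/\sqrt{n_{\mathcal A}N}$, then
$$0\le\frac{sL}{N}+h\sqrt{L\Big(\frac1{n_0}-\frac1N\Big)}-b_*^2\le\tau^2.$$

The remainder $\tau^2$ is negligible when $h/\tau\to\infty$. This gives the formula in the abstract.

**Theorem 1 (Impossibility below the threshold).** Suppose Assumptions 1–3 hold in Model G or Model I, and $\log s=o(\log q)$. There is $c>0$ such that, for $b\le(1-\varepsilon)b_*$,
$$\liminf\ \inf_{\hat\lambda}\ \sup_{\Theta(b)}\ \mathbb P\big(\|\hat\lambda-\lambda^{(0)}\|\ge c\big)\ge\frac12 .$$
This remains true if $\mathcal A$ is known and $\lambda^{(k)}=\lambda^{(0)}$ for all $k\in\mathcal A$. If only $s\le q^{1/4}$ is assumed, it holds for $b\le b_*/3$.

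**Theorem 2 (Adaptive estimation above the threshold).** Suppose Assumptions 1–3 hold and $b\ge(1+\varepsilon)b_*$. If $\eta$ is a sufficiently small constant, Algorithm 1 satisfies, uniformly over $\Theta^\circ(b)$,
$$\|\hat\lambda-\lambda^{(0)}\|^2=O_{\mathbb P}\Big(\frac1{n_0\|\beta^{(0)}\|^2}\Big).$$
In Model G or I, the minimax rate over $\Theta^\circ(b)$ is $1\wedge(n_0b^2)^{-1}$, and it would be the same if all $\beta^{(k)}$ were known.

The transition is abrupt. Just below $b_*$, the data cannot distinguish two spatial coefficients a constant distance apart. Just above it, the target is estimated at the rate available with known $\beta^{(0)}$. No source detection step or separation condition is needed for this.

### 4.2 Minimax rates when the spatial coefficients are also close

**Theorem 3 (Three phases).** Suppose Assumptions 1–3 hold in Model G or Model I, with $s\to\infty$ and $\log s=o(\log q)$. With $\mathcal A$, $h$ and $b$ known, the minimax rate over $\Theta(b)$ is
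$$\begin{cases}1, & b\le(1-\varepsilon)b_*,\\[4pt] \dfrac1{n_0b^2}, & (1+\varepsilon)b_*\le b\le(1-\varepsilon)b_{**},\\[10pt] \dfrac1{Nb^2}+\Big(h^2\wedge\dfrac1{n_0b^2}\Big), & b\ge(1+\varepsilon)b_{**}.\end{cases}$$
Uniformly consistent estimation is possible for every $b\ge(1+\varepsilon)b_*$. The upper bounds need only Assumptions 1–3 and $s\to\infty$.

The middle phase is present when $h/\tau\to\infty$ and $h^2\gg sL/N$. There the sources may be essential for finding an instrument. Yet in the worst case their spatial coefficients add nothing to the rate, even when they equal the target's.

### 4.3 How far the eigenvalue condition can be relaxed

The population version of the fitted regressors is $X^\star=(W_1S^{-1}X\beta,\dots,W_pS^{-1}X\beta,X)$. Under Assumptions 1–2, the smallest eigenvalue of $\mathbb EX^{\star\top}X^\star/n_0$ has order $\|\beta^{(0)}\|^2$ (Section S5). So $b^2$ plays the role of the constant $\phi_0$ in Assumption 2(3) of ZZX. The next result covers $h^2\gg r^2$, the regime in which their debiasing stage improves the rate.

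**Corollary 1.** Suppose Assumptions 1–3 hold in Model G or I, with $s\le q^{1/4}$ and $h^2/r^2\to\infty$. Put $\phi_*=r^2\vee(n_0r^2)^{-1}$.

(i) If $b^2\ge3\phi_*$, Algorithm 1 with small $\eta$ estimates $\lambda^{(0)}$ with squared error $O_{\mathbb P}(r^2)$, uniformly over $\Theta(b)$.

(ii) If $b^2/\phi_*\to0$, no estimator of $\lambda^{(0)}$ does so. Hence no estimator of $(\lambda^{(0)},\beta^{(0)})$ attains the rate (1).

## 5 Conclusion

In the models studied here, the transfer learning rate (1) has a second meaning. It is the order of the squared instrument strength below which spillovers cannot be estimated, and for $s=q^{o(1)}$ the program (3) gives the exact constant. Our matching upper bounds rely on Gaussian covariates with identity covariance and on a fixed number of sources. We have not determined the rates inside the two windows, or the exact constant when $s$ is a power of $q$.

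## Supplementary Materials

### S1 Proof of Proposition 1

If $n_0x_j^2+n_{\mathcal A}y_j^2\le\ell^2$, then $|n_0x_j+n_{\mathcal A}y_j|/N\le\ell/\sqrt N$ by Cauchy–Schwarz. This gives the first inequality below. The second holds for $d_j\ge0$ with $\sum_jd_j\le h$:
$$|x_j|\le\frac{\ell}{\sqrt N}+|x_j-y_j|,\qquad \sum_{j=1}^s\Big(\frac\ell{\sqrt N}+d_j\Big)^2\le(1+s^{-1/2})\Big(\frac{s\ell^2}N+h^2\Big). \tag{4}$$
In particular, $b_*^2\le(1+s^{-1/2})b_{**}^2$.

Define $\alpha\in(0,\pi/4]$ by $\sin^2\alpha=n_0/N$. For a feasible pair in (3), write $|x_j|=\tau\sin\theta$ with $\theta\in[0,\pi/2]$. The constraint gives $|y_j|\le\tau\cos\theta\tan\alpha$, so $|x_j-y_j|\ge\tau\sin(\theta-\alpha)/\cos\alpha$. Therefore
$$x_j^2-L/N=\tau^2\sin(\theta+\alpha)\sin(\theta-\alpha)\le\tau\cos\alpha\,|x_j-y_j|.$$
Summing gives $b_*^2\le sL/N+h\tau\cos\alpha$. This is the left inequality in (ii).

Equality in the display is attained at $\theta=\alpha$ with $x_j=y_j$. It is also attained at $\theta=\pi/2-\alpha$ with
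$$x_j-y_j=d_*:=\tau\cos2\alpha/\cos\alpha=\tau(n_{\mathcal A}-n_0)/\sqrt{n_{\mathcal A}N}.$$
Use the second point in $\lfloor h/d_*\rfloor\le s$ coordinates and the first point elsewhere. The shortfall is at most $d_*\tau\cos\alpha\le\tau^2$. If $d_*=0$, the hypothesis forces $h=0$ and there is no shortfall. This proves (ii).

The upper bounds just proved and the bound $b_*^2\le s\tau^2$ give $b_*^2\le2r^2$. Taking $x=y$ gives $b_*^2\ge sL/N$. Taking $y=0$ gives $b_*^2\ge\frac12(s\tau^2\wedge h\tau\wedge h^2)$, and $b_*^2=s\tau^2$ when $h\ge s\tau$. This proves (i). ∎

### S2 Lower bounds

Say that $\gamma$ is *admissible* if either $\log s=o(\log q)$ and $\gamma<1$, or $s\le q^{1/4}$ and $\gamma<1/8$.

Choose $m\le s$ disjoint blocks in $\{2,\dots,q\}$, each of size $Q=\lfloor(q-1)/s\rfloor$. Draw an index $j_i$ uniformly from block $i$, independently over $i$. The same indices are used in all datasets.

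The first lemma is a multi-sample form of the very sparse detection boundary (Donoho and Jin, 2004; Ingster, Tsybakov and Verzelen, 2010).

**Lemma 1.** Let $\gamma$ be fixed and admissible. Suppose $\sum_{k\in\mathcal A_0}n_kx_{ki}^2\le\gamma L$ for each $i\le m$, and put $H_k=\sum_ix_{ki}^2$. Consider the joint law of the matrices $X^{(k)}$ and the responses $\sum_ix_{ki}X^{(k)}_{j_i}+E_k$, where the $E_k$ are independent $N(0,I)$ vectors. Its total variation distance tends to zero from the law in which the responses are $N(0,(1+H_k)I)$ and independent of the covariates.

*Proof.* For $i=m,m-1,\dots,1$ in turn, replace the terms $x_{ki}X^{(k)}_{j_i}$ by independent $N(0,x_{ki}^2I)$ vectors. At step $i$, adding the terms with index below $i$ is the same Markov kernel under both laws. It thus suffices to compare two sets of responses. The first is $x_{ki}X_{j_i}^{(k)}$ plus noise of variance $v_k\ge1$. The second is pure noise of variance $v_k+x_{ki}^2$.

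The likelihood ratio is $Q^{-1}\sum_jT_j$, with one term for each index of the block. Under the second law and given the responses, the $T_j$ are i.i.d. with mean one. Each $T_j$ is a product over units of ratios of a bivariate normal density to the product of its marginals. The squared correlation in dataset $k$ is $\varrho_k^2=x_{ki}^2/(v_k+x_{ki}^2)$.

For $0<\delta\le1$, Gaussian integration gives
$$\mathbb ET_j^{1+\delta}=\prod_k\big[(1-\varrho_k^2)^{-\delta/2}(1-\delta^2\varrho_k^2)^{-1/2}\big]^{n_k}\le\exp\Big\{\frac{\delta(1+\delta)}2\sum_kn_kx_{ki}^2\Big\}\le q^{\delta(1+\delta)\gamma}.$$
Here we used $-\log(1-\varrho_k^2)\le x_{ki}^2$ and, by convexity, $-\log(1-\delta^2\varrho_k^2)\le\delta^2x_{ki}^2$.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_jU_j|^{1+\delta}\le2\sum_j\mathbb E|U_j|^{1+\delta}$ for independent centered $U_j$. Applied conditionally, it gives
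$$\mathbb E\Big|Q^{-1}\sum_jT_j-1\Big|^{1+\delta}\le4Q^{-\delta}q^{\delta(1+\delta)\gamma}.$$
The total distance over all steps is therefore at most $2sQ^{-\delta/(1+\delta)}q^{\delta\gamma}$. In the first admissible case, take $\delta$ with $(1+\delta)\gamma<1$. In the second, take $\delta=1$. The bound tends to zero in both cases. ∎

In Model G, set $e=(1,0,\dots,0)^\top$. In both models, give the datasets outside $\mathcal A_0$ a fixed independent law.

**Lemma 2.** Let $x_{ki}$ be as in Lemma 1, with $\max_kH_k\to0$. There are constants $\bar t,c_1>0$ with the following property. Suppose $0\le t_k\le\bar t$ and $\sum_{k\in\mathcal A_0}n_k\mu_k^2t_k^2\le c_1$. Let $\beta^{(k)}$ have entry $\mu_k$ at coordinate 1, entries $x_{ki}$ at the coordinates $j_i$, and zeros elsewhere. Let $\lambda^{(k)}=\pm t_ke$, with one sign for all $k$.

Then there are error laws in the model for which the two mixture laws of the data are within total variation $1/2+o(1)$. They are within $o(1)$ if all $\mu_k=0$. If $m=0$, no condition on $s$ is needed.

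*Proof.* Write $S_\pm=I\mp t_kW^{(k)}(e)$ and take $\bar t\le\rho$.

In Model I, apply Lemma 1, add $\mu_kX_1^{(k)}$ to the responses and multiply by $S_\pm^{-1}$. Up to total variation $o(1)$, the outcomes are conditionally independent across datasets, with
$$Y^{(k)}\mid X\sim N\big(\mu_kS_\pm^{-1}X^{(k)}_1,\ \Sigma_k\big). \tag{5}$$
Here $\Sigma_k=(1+H_k)(S_\pm^\top S_\pm)^{-1}$. By antisymmetry, $S_\pm^\top S_\pm=I+t_k^2W^{(k)}(e)^\top W^{(k)}(e)$ does not depend on the sign. This ambiguity of bilateral autoregressions goes back to Whittle (1954).

In Model G, take $\bar t$ so small that $5\bar t\le\zeta$ and $\gamma/(1-5\bar t)$ is admissible. Set
$$\Omega_k^\pm=(1+\bar t)^{-2}S_\pm S_\pm^\top-H_kI.$$
Eventually $(1-5\bar t)I\preceq\Omega_k^\pm\preceq I$. Write $V^{(k)}$ as $N(0,(1-5\bar t)I)$ noise plus an independent Gaussian remainder. Apply Lemma 1 after rescaling by $\sqrt{1-5\bar t}$. Then add the remainder and $\mu_kX_1^{(k)}$, and multiply by $S_\pm^{-1}$. This gives (5) with $\Sigma_k=(1+\bar t)^{-2}I$ for both signs.

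In both models $\Sigma_k\succeq I/4$ and $\|S_+^{-1}-S_-^{-1}\|\le2t_k/(1-\rho)^2$. The Kullback–Leibler divergence between the two laws (5) is thus at most $8(1-\rho)^{-4}\sum_kn_k\mu_k^2t_k^2$. Take $c_1=(1-\rho)^4/16$ and apply Pinsker's inequality. ∎

Suppose the distance between the two mixtures is $\Delta$. Then every estimator has error at least $t_0\|e\|\ge t_0/\sqrt p$, with probability at least $(1-\Delta)/2$, at some parameter used in the construction.

**Proof of Theorem 1.** Let $(x,y)$ attain the maximum in (3). Set $x_{0i}=(1-\varepsilon)x_i$ and $x_{ki}=(1-\varepsilon)y_i$ for $k\in\mathcal A$, so that $\gamma=(1-\varepsilon)^2$. Set $\mu_k=0$ and $t_k=\bar t$ for all $k\in\mathcal A_0$.

Since $b_*\to0$ and $h\to0$, we have $H_k\to0$, and all these parameters eventually lie in $\Theta(b)$. Lemma 2 gives $\Delta\to0$. For $s\le q^{1/4}$, take $\varepsilon=2/3$, so that $\gamma=1/9$. ∎

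**The other lower bounds.** Put $t=\bar t\wedge\sqrt{c_1/(n_0b^2)}$. We apply Lemma 2 four more times.

(a) Take $m=0$, all $\mu_k=b$, $t_0=t$, and $t_k=0$ for $k\in\mathcal A$. This gives the lower bound $1\wedge(n_0b^2)^{-1}$ over $\Theta^\circ(b)$, with the $\beta^{(k)}$ known.

(b) The same choice with $t_0=t\wedge h$ gives $1\wedge h^2\wedge(n_0b^2)^{-1}$ over $\Theta(b)$.

(c) Take $m=0$, all $\mu_k=b$, and all $t_k=\bar t\wedge\sqrt{c_1/(Nb^2)}$. This gives $1\wedge(Nb^2)^{-1}$ over $\Theta(b)$.

(d) Suppose $b\le(1-\varepsilon)b_{**}$, $s\to\infty$ and $\log s=o(\log q)$. Take $m=s-1$ and $x_{ki}=(1-\varepsilon/2)\sqrt{L/N}$ for all $k$ and $i$. Take $\mu_0=h\wedge b$, $\mu_k=0$ for $k\in\mathcal A$, and all $t_k=t$. For large $s$,
$$\|\beta^{(0)}\|^2=(h\wedge b)^2+(s-1)(1-\varepsilon/2)^2L/N\ge b^2.$$
Each informative source is at distance $h\wedge b$ from the target. So the parameters eventually lie in $\Theta(b)$, and the lower bound is $1\wedge(n_0b^2)^{-1}$.

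### S3 The estimation stage

From now on, fix any sequence of parameters and error laws in the class. Bounds that hold along every such sequence are uniform.

Consider one dataset in $\mathcal A_0$ and drop its index. Put $\bar\beta=\beta/\|\beta\|$, or any unit vector if $\beta=0$. Define
$$g=X\bar\beta,\qquad X_\perp=X-g\bar\beta^\top,\qquad \xi=S(\lambda)Y=\|\beta\|g+V.$$
The matrix $X_\perp$ has independent rows and is independent of $(g,V,J)$, which determines $Y$. For a nonrandom matrix $H$ of bounded norm,
$$g^\top JH\xi=\eta\|\beta\|\operatorname{tr}H+O_{\mathbb P}(\sqrt n),\qquad g^\top(I-J)H\xi=(1-\eta)\|\beta\|\operatorname{tr}H+O_{\mathbb P}(\sqrt n). \tag{6}$$
To see this, condition on $(J,V)$. The first form has mean $\|\beta\|\operatorname{tr}(JH)$ and variance at most $2\|\beta\|^2\|H\|_F^2+\|HV\|^2=O_{\mathbb P}(n)$. Moreover, $\operatorname{tr}(JH)$ is a sum of $n$ independent bounded terms. The second form is treated in the same way.

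**Lemma 3.** Uniformly over $f\in\mathcal U$ and $k\in\mathcal A_0$,
$$\psi_k(f)\,\|\hat\lambda_k(f)-\lambda^{(k)}\|=O_{\mathbb P}(n_k^{-1/2}),\qquad \psi_k(f)\ge\tfrac12\eta c_0|\langle f,\beta^{(k)}\rangle|-O_{\mathbb P}(n_k^{-1/2}).$$

*Proof.* Condition on the splits, on all vectors $g$ and $V$, on the rows of the covariate matrices that were not held out, and on the datasets outside $\mathcal A_0$. This fixes $\mathcal U$ and leaves the law of the held-out rows of $X_\perp$ unchanged. Hence $(JX_\perp f)^\top H\xi$ is conditionally centered normal with variance at most $\|H\xi\|^2$. Since $|\mathcal U|$ is bounded, (6) gives
$$n^{-1}(JXf)^\top H\xi=\eta\langle f,\beta\rangle\,n^{-1}\operatorname{tr}H+O_{\mathbb P}(n^{-1/2}).$$

Take $H=W_l^\top$, whose trace is zero. This shows that $Z^\top Y/n-\hat\Gamma\lambda=Z^\top\xi/n=O_{\mathbb P}(n^{-1/2})$. Projection onto the convex set $\Lambda$ does not increase the error, so the first claim follows.

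Take $H=W_l^\top W_mS(\lambda)^{-1}$. This shows that $\hat\Gamma=\eta\langle f,\beta\rangle\Gamma+O_{\mathbb P}(n^{-1/2})$, where
$$a^\top\Gamma a=n^{-1}\operatorname{tr}\{W(a)S(\lambda)^{-1}W(a)^\top\}.$$
If $w'=S(\lambda)^{-1}w$, then $\|w'-w\|=\|W(\lambda)w'\|\le\|w'\|$. Squaring gives $w^\top S(\lambda)^{-1}w\ge\|w\|^2/2$. Thus $a^\top\Gamma a\ge\|W(a)\|_F^2/(2n)\ge c_0\|a\|^2/2$, and the second claim follows. ∎

### S4 The screening stage

Write $x=\beta^{(0)}$, and let $\mathcal S$ be its support. Put $w_k=n_k/n_{\mathcal A}$ and $y=\sum_{k\in\mathcal A}w_k\beta^{(k)}$.

**Lemma 4.** Let the parameters lie in $\Theta^\circ(b)$ and let $\eta$ be a sufficiently small constant. Each of the following holds with probability tending to one.

(i) If $\|x\|\ge(1+\varepsilon)b_*$, some $f\in\mathcal U$ has $\langle f,x\rangle\ge c\|x\|$.

(ii) If $\|x\|\ge(1+\varepsilon)b_{**}$ and $s\to\infty$, some $f\in\mathcal U$ has $\langle f,y\rangle\ge\varepsilon\|x\|/3$.

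*Proof.* Constants $C$ in this proof do not depend on $\eta$, while $C_\eta$ may. We use the candidates with $\mathcal K=\mathcal A$ or $\mathcal K=\emptyset$, and with $\tilde\lambda_k$ nearest to $\lambda^{(k)}$. Unlabeled sums over $k$ run over $\mathcal K\cup\{0\}$.

*Step 1: the scores.* In one dataset, $T=S(\tilde\lambda)S(\lambda)^{-1}$ satisfies $\|T-I\|\le\eta/2$, and $R=(I-J)T\xi$. Let $g'\sim N(0,I)$ be independent of everything else, and put $X'=X_\perp+g'\bar\beta^\top$. Then $X'$ has i.i.d. standard normal entries and is independent of $R$. Also $X=X'+(g-g')\bar\beta^\top$. By (6),
$$z_k=\kappa_k\beta^{(k)}+\epsilon_k,\qquad |\kappa_k-1|\le\eta/2,\qquad \max_j\big|\sqrt{n_k}\,\epsilon_{kj}-\varsigma_kG_{kj}\big|=O_{\mathbb P}(1),$$
where $\kappa_k=\operatorname{tr}T/n_k$ and the $G_{kj}$ are i.i.d. $N(0,1)$.

Put $\nu_j^2=\sum_kn_k\epsilon_{kj}^2$ and $\chi_j^2=\sum_kG_{kj}^2$. Define $\mathcal B=\{j:\chi_j>\eta\sqrt L/2\}$. Each $\chi_j^2$ has at most $K+1$ degrees of freedom. A union bound therefore gives $\max_j\chi_j\le(1+\eta/2)\sqrt L$ with probability tending to one. Also $\|R_k\|\le(1+\eta/2)\|\xi\|$ and $\|\beta^{(k)}\|\le\|x\|+o(1)$.

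Put $\ell'=(1+3\eta)\ell$. With probability tending to one,
$$\nu_j\le\ell\ \text{ for all }j,\qquad \nu_j\le\eta\ell\ \text{ for }j\notin\mathcal B,\qquad \sqrt L\le\ell'\le(1+C\eta)(1+\|x\|)\sqrt L. \tag{7}$$
We work on this event. Every index lies in $\mathcal B$ with the same vanishing probability. By Markov's inequality,
$$\|F_{\mathcal B}\|=o_{\mathbb P}(\|F\|)\quad\text{for every nonrandom vector }F. \tag{8}$$

Let $\bar b$ denote $b_*$ in case (i) and $b_{**}$ in case (ii). We have $\bar b\to0$ and $\bar b\le(1-\varepsilon/2)\|x\|$. So (7) gives
$$(\ell'/\sqrt L)\,\bar b\le(1-\varepsilon/2+C\eta+o(1))\|x\|. \tag{9}$$

Let $\sigma_j^2=\sum_kn_k(\beta_j^{(k)})^2$. Then $|\hat\sigma_j-\sigma_j|\le\eta\sigma_j/2+\nu_j$, and therefore
$$\sigma_j\ge\eta\ell/2\ \text{ on }\mathcal D,\qquad \sigma_j\ge\ell/2\ \text{ on }\mathcal D\setminus\mathcal B,\qquad \sigma_j\le\ell'\ \text{ outside }\mathcal D\cup\mathcal B. \tag{10}$$

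*Step 2: part (i) when $h\le s\tau$.* Use $\mathcal K=\mathcal A$. Put $d_j=\sum_{k\in\mathcal A}w_k|\beta_j^{(k)}-x_j|$, so that $|x_j-y_j|\le d_j$ and $\sum_jd_j\le h$.

For $j\in\mathcal D$, the interval defining $u_j$ contains $\kappa_0x_j$, by (7). Hence
$$|u_j-\kappa_0x_j|\le|\bar z_j-\kappa_0x_j|\wedge\hat\tau(1+\nu_j/\ell).$$
By Cauchy–Schwarz, $|\bar z_j-\kappa_0x_j|\le(1+\eta)d_j+\eta|x_j|+\nu_j/\sqrt{n_{\mathcal A}}$. It follows that, for $j\in\mathcal D$,
$$|u_j-x_j|\le\big(1+(\eta\vee\nu_j/\ell)\big)(d_j\wedge\hat\tau)+2\eta|x_j|+\nu_j/\sqrt{n_{\mathcal A}}. \tag{11}$$
For $j\notin\mathcal D$, the error is $|x_j|$.

The key point is that these errors form a feasible point of (3). For $j\in\mathcal S\setminus\mathcal B$, define
$$(x'_j,y'_j)=\begin{cases}(x_j,\,y_j),&j\notin\mathcal D,\\(d_j\wedge\hat\tau,\,0),&j\in\mathcal D.\end{cases}$$
Then $|x_j'-y_j'|\le d_j$. Also $n_0x_j'^2+n_{\mathcal A}y_j'^2\le\ell'^2$, by (10) and Jensen's inequality in the first case and by the definition of $\hat\tau$ in the second. Dividing by $\ell'/\sqrt L\ge1$ makes the pair feasible in (3). Thus $\|x'\|\le(\ell'/\sqrt L)b_*$.

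Now use (9), (11) and $sL/n_{\mathcal A}\le2b_*^2$ to get
$$\|(u-x)_{\mathcal S\setminus\mathcal B}\|\le(1+\eta)\|x'\|+2\eta\|x\|+\eta\ell\sqrt{s/n_{\mathcal A}}\le(1-\varepsilon/2+C\eta+o(1))\|x\|.$$

On all of $\mathcal S$, the error is at most the nonrandom quantity $F_j=C(d_j\wedge\tau+|x_j|+\sqrt{L/n_{\mathcal A}})$. The pairs $(d_j\wedge\tau,0)$, $j\in\mathcal S$, are feasible in (3), so $\|F_{\mathcal S}\|\le C\|x\|$. By (8), the indices in $\mathcal S\cap\mathcal B$ contribute $o_{\mathbb P}(\|x\|)$.

For small $\eta$ we conclude that $\|(u-x)_{\mathcal S}\|\le(1-\varepsilon/3)\|x\|$. Hence $\langle u,x\rangle\ge\varepsilon\|x\|^2/3$ and $\|u_{\mathcal S}\|\le2\|x\|$.

It remains to bound $u$ outside $\mathcal S$. For $j\in\mathcal D\setminus\mathcal S$ the interval contains zero, so $|u_j|\le|\bar z_j|\wedge2\hat\tau$. By (7) and (10),
$$|\bar z_j|\le\hat\sigma_j/\sqrt{n_{\mathcal A}}\le C_\eta\sigma_j/\sqrt{n_{\mathcal A}}\le C_\eta\sum_{k\in\mathcal A}|\beta_j^{(k)}|.$$
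The last sums total at most $Kh$ over $j\notin\mathcal S$. Hence $\|u_{\mathcal S^c}\|^2\le C_\eta(h^2\wedge h\tau)\le C_\eta b_*^2$, by Proposition 1 and $h\le s\tau$. So $\|u\|\le C_\eta\|x\|$, and $f=u/\|u\|$ satisfies (i).

*Step 3: part (i) when $h>s\tau$.* Now $b_*^2=s\tau^2$. Use $\mathcal K=\emptyset$, so that $u=(z_0)_{\mathcal D}$ and $\sigma_j=\sqrt{n_0}|x_j|$. By (10), $\mathcal D\subseteq\mathcal S$.

On $\mathcal S\setminus\mathcal B$, the error $|u_j-x_j|$ is at most $\ell'/\sqrt{n_0}+\eta|x_j|$. On all of $\mathcal S$ it is at most $|x_j|+C\tau$. By (8) and (9), $\|u-x\|\le(1-\varepsilon/3)\|x\|$ for small $\eta$. This gives (i).

*Step 4: part (ii).* Use $\mathcal K=\mathcal A$. Here $h\le\|x\|$, so $\|\beta^{(k)}\|\le2\|x\|$ and $\sum_j\sigma_j^2\le8n_{\mathcal A}\|x\|^2$.

For $j\in\mathcal D$ we have $|v_j-y_j|\le(\eta\sigma_j+\nu_j)/\sqrt{n_{\mathcal A}}$. By (7) and (10), $\nu_j\le2\eta\sigma_j$ on $\mathcal D\setminus\mathcal B$ and $\nu_j\le2\sigma_j/\eta$ on $\mathcal D$. With (8), this gives
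$$\|v-y_{\mathcal D}\|\le(C\eta+o_{\mathbb P}(1))\|x\|.$$

For $j\in\mathcal S\cap\mathcal D$, we have $|x_j|\le|y_j|+d_j$. For $j\in\mathcal S\setminus(\mathcal D\cup\mathcal B)$, (4) and (10) give $|x_j|\le\ell'/\sqrt N+d_j$. The second inequality in (4) then yields
$$\|x\|\le(1+s^{-1/2})^{1/2}(\ell'/\sqrt L)\,b_{**}+\|y_{\mathcal D}\|+\|x_{\mathcal B}\|.$$
By (8) and (9), $\|y_{\mathcal D}\|\ge(\varepsilon/2-C\eta-o_{\mathbb P}(1))\|x\|$. For small $\eta$, the vector $v$ is therefore nonzero and
$$\frac{\langle v,y\rangle}{\|v\|}=\frac{\langle v,y_{\mathcal D}\rangle}{\|v\|}\ge\|y_{\mathcal D}\|-2\|v-y_{\mathcal D}\|\ge\frac{\varepsilon\|x\|}3.\qquad∎$$

### S5 Proofs of the remaining results

**Proof of Theorem 2.** Consider the event on which Lemma 4(i) holds and the $O_{\mathbb P}$ terms of Lemma 3 are at most $B/\sqrt{n_0}$. Its probability is eventually as close to one as we wish when the constant $B$ is large. On it, the selected $f$ has $\psi_0(f)\ge c\|x\|-B/\sqrt{n_0}$.

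If $c\sqrt{n_0}\|x\|\ge2B$, the error is at most $2B/(c\sqrt{n_0}\|x\|)$. Otherwise it is at most $\operatorname{diam}\Lambda\le2\le4B/(c\sqrt{n_0}\|x\|)$. The matching lower bound is (a) of Section S2. ∎

**Proof of Theorem 3.** The first phase follows from Theorem 1 and the boundedness of $\Lambda$.

We next record two facts. If $h\ge\tau$, then $b_*\ge\tau$, so $b\ge b_*$ implies $n_0b^2\ge L\to\infty$. If $h<\tau$, use the pair $(h,0)$ in one coordinate of (3) and $x_j=y_j=\sqrt{L/N}$ in the others. This gives $b_*^2\ge(1-1/s)b_{**}^2$.

The middle phase therefore requires $h\ge\tau$ for large $s$. Theorem 2 and bound (d) give its rate, which tends to zero.

In the last phase, $Nb^2\ge sL\to\infty$ and $h\to0$. Bounds (b) and (c) then give the lower bound. For the upper bound there are two cases.

- If $h^2>1/(n_0b^2)$, use Algorithm 1. Theorem 2 applies with $\varepsilon/2$, because $b_*^2\le(1+s^{-1/2})b_{**}^2$.
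- Otherwise, choose $(k,f)\in\mathcal A\times\mathcal U$ to maximize $\sqrt{n_k}\,\psi_k(f)$, and report $\hat\lambda_k(f)$. By Lemma 4(ii), some pair has $w_k\langle f,\beta^{(k)}\rangle\ge\varepsilon b/(3K)$. Since $\sqrt{w_k}\ge w_k$, that pair has $\sqrt{n_k}\langle f,\beta^{(k)}\rangle\ge cb\sqrt N$. Lemma 3 now gives $\|\hat\lambda_k(f)-\lambda^{(k)}\|=O_{\mathbb P}(1/(b\sqrt N))$ for the selected pair. Finally, $\|\lambda^{(k)}-\lambda^{(0)}\|\le h$.

For consistency, let $b\ge(1+\varepsilon)b_*$. If $h\ge\tau$, Theorem 2 gives squared error $O_{\mathbb P}(1/L)$. If $h<\tau$, then eventually $b\ge(1+\varepsilon/2)b_{**}$, and the rate of the last phase tends to zero. ∎

**Proof of Corollary 1.** In (i), $b^2\ge3r^2\ge\frac32b_*^2$ and $1/(n_0b^2)\le r^2$. So Theorem 2 applies.

In (ii), pass to a subsequence on which either $b^2/r^2\to0$ or $n_0b^2r^2\to0$. In the first case, Theorem 1 applies and $r\to0$. In the second, bound (b) is of larger order than $r^2$. ∎

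**The eigenvalue in Section 4.3.** Take $a\in\mathbb R^p$ and $a'=t\beta+a'_\perp\in\mathbb R^q$ with $a'_\perp\perp\beta$. Then
$$\mathbb E\|W(a)S^{-1}X\beta+Xa'\|^2=\|\beta\|^2\|W(a)S^{-1}+tI\|_F^2+n_0\|a'_\perp\|^2.$$
The norms of $S$ and $S^{-1}$ are bounded and the $W_l$ have zero diagonals. Hence
$$\|W(a)S^{-1}+tI\|_F^2\asymp\|W(a-t\lambda)+tI\|_F^2\asymp n_0(\|a\|^2+t^2).$$
The quadratic form thus has order $n_0(\|\beta\|^2\|a\|^2+\|a'\|^2)$. Since $\|\beta\|\le M$, its smallest eigenvalue has order $n_0\|\beta\|^2$. ∎
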